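\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Much Do Known Centers Speed Up Balanced $k$-Means?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feng and Fu speed up constrained $k$-means by finding centers for the largest clusters first and passing them to a \emph{$k$-means extension}, which lists candidates for the remaining centers. We study how much such centers can help. Suppose that the cluster sizes differ by a factor of at most $c\le 2$, and that every cluster except the $t$ smallest comes with a center whose error is at most $\delta\le 1$ times the standard deviation of that cluster. Let $K=t+(\delta^2+c-1)k$. We give a randomized extension with $(K/\epsilon)^{O(t/\epsilon)}$ candidates, one of which adds at most an $\epsilon$ fraction to the cost. For small $\epsilon$, we prove that $(K/\epsilon)^{\Omega(t/\epsilon)}$ candidates are necessary if $K\ge\epsilon^{-2}$, and also if $\delta\ge k^{-1/2}$ and $k\ge(1/\epsilon)^{1/\epsilon}$.

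For clusters of equal size and $\delta=k^{-a}$, the running time has a threshold at $a=1/2$. If $a\ge 1/2$, a $(1+\epsilon)$-approximation takes time $f(t,\epsilon)$ times a fixed polynomial. If $0<a<1/2$ and $\epsilon$ is small, then under the randomized Gap-ETH it takes time $(nd)^{\Omega((1-2a)t/\epsilon)}$ on $n$ points in $\R^d$, even when only one center is missing.
\end{abstract}

\section{Introduction}

In the $k$-means problem, $n$ points of $\R^d$ are divided into $k$ clusters so as to minimize the total squared distance from the points to the centroids of their clusters. It is NP-hard already for two clusters~\cite{ADHP}. Kumar, Sabharwal, and Sen~\cite{KSS} found a $(1+\epsilon)$-approximation in time $2^{(k/\epsilon)^{O(1)}}nd$. Feldman, Monemizadeh, and Sohler~\cite{FMS} lowered the exponential term to $2^{\tilde O(k/\epsilon)}$. Building on a reduction of Cohen-Addad et al.~\cite{CKSS}, Karthik and Minzer~\cite{KM} showed that, under the Almost Exponential Time Hypothesis, this exponent cannot be replaced by $(k/\epsilon)^{1-\beta}$ for any fixed $\beta>0$.

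In the constrained $k$-means problem, only some partitions are allowed. A basic example is the $c$-balanced problem, in which no cluster may be more than $c$ times as large as another. The general approximation schemes produce a list of candidate centers without looking at the constraints, and then solve an assignment problem for each candidate. Ding and Xu~\cite{DX} obtained a list of size $2^{\poly(k/\epsilon)}(\log n)^{O(k)}$. Bhattacharya, Jaiswal, and Kumar~\cite{BJK} reduced the size to $(k/\epsilon)^{O(k/\epsilon)}$, and proved a lower bound of $2^{\tilde\Omega(k/\sqrt\epsilon)}$.

Feng and Fu~\cite{FF} gave a faster scheme for two clusters, and used it to save a factor $k^{\Omega(1/\epsilon)}$ in the schemes for $k$ clusters. They generate centers for the one or two largest clusters, depending on how balanced the sizes are, and leave the rest to a procedure that they call a \emph{$k$-means extension}. An extension receives centers for the $r$ largest clusters, each accurate to within $\delta$ times the standard deviation of its cluster, and lists candidates for the other $t=k-r$ centers. Their final bounds are expressed through the list size and running time of this procedure, so the reach of their method depends on how cheap an extension can be.

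The closest earlier result that we know is due to Goyal, Jaiswal, and Kumar~\cite{GJK}. They list $(k/\epsilon)^{O(t/\epsilon)}$ candidates for any $t$ of the $k$ clusters, without being told the other centers. One may hope that knowing those centers turns the task into a $t$-means problem, with no dependence on $k$. We show when this happens. For $c$-balanced partitions with $1\le c\le 2$, and for $0\le\delta\le1$, the role of $k$ is taken by
\begin{equation}\label{K-eqn}
K=t+(\delta^2+c-1)k .
\end{equation}
Our results are the following.
\begin{enumerate}[1.]
\item There is an extension with $(K/\epsilon)^{O(t/\epsilon)}$ candidates (Theorem~\ref{upper-thm}). It solves one convex quadratic program and then takes averages of random samples.

\item For small $\epsilon$, every extension needs $(K/\epsilon)^{\Omega(t/\epsilon)}$ candidates if $K\ge\epsilon^{-2}$, or if $\delta\ge k^{-1/2}$ and $k\ge(1/\epsilon)^{1/\epsilon}$ (Theorem~\ref{lower-thm}). This bound is unconditional.

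\item For $c=1$ and $\delta=k^{-a}$, a $(1+\epsilon)$-approximation is fixed-parameter tractable in $(t,\epsilon)$ when $a\ge1/2$. When $0<a<1/2$ and $\epsilon$ is small, the best exponent of the running time is $\Theta((1-2a)t/\epsilon)$ under the randomized Gap-ETH (Corollary~\ref{time-cor} and Theorem~\ref{hard-thm}). This lower bound applies to all algorithms, whether or not they use lists.
\end{enumerate}

In~\cite{FF}, the accuracy $\delta>0$ depends on $\epsilon$ alone. With that accuracy and large $k$, each missing center therefore costs a factor $k^{\Theta(1/\epsilon)}$, however many centers are supplied for free and even if all clusters have the same size. Taking $c=2$ and $\delta=0$ shows that the bound of~\cite{GJK} has the right exponent, up to a constant factor, for small $\epsilon$ and $k\ge\epsilon^{-2}$, even if the other $k-t$ centroids are known exactly. We do not determine the constants in the exponents, and we do not claim a matching lower bound outside the two ranges in item~2.

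The paper is arranged as follows. Section~\ref{prelim-sect} gives the definitions, and Section~\ref{overview-sect} describes the ideas. Section~\ref{alg-sect} presents the extension. Section~\ref{lower-sect} proves the lower bounds on list size, and Section~\ref{hard-sect} proves the lower bound on running time.

\section{Preliminaries}\label{prelim-sect}

Point sets may contain repeated points, and clusters are nonempty. The constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ in exponents do not depend on $k,t,\epsilon,\delta,c,a,n$ or $d$. Vectors $\e_i$ with different subscripts are orthonormal.

\begin{definition}
Let $\PP=(P_1,\dots,P_k)$ be a partition of a set $P$ of $n$ points in $\R^d$.
\begin{enumerate}[1.]
\item The centroid of $P_j$ is $\mu_j$, and its variance is $\sigma_j^2=\frac1{|P_j|}\sum_{x\in P_j}\|x-\mu_j\|^2$.
\item The cost of the partition is $\cost(\PP)=\sum_j|P_j|\sigma_j^2$.
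\item The partition is \emph{$c$-balanced} if $|P_i|\le c|P_j|$ for all $i$ and $j$.
\end{enumerate}
\end{definition}

We use two standard identities. For every $z\in\R^d$,
\begin{equation}\label{centroid-eqn}
\sum_{x\in P_j}\|x-z\|^2=|P_j|\left(\sigma_j^2+\|z-\mu_j\|^2\right),
\qquad
\sum_{\{x,y\}\subseteq P_j}\|x-y\|^2=|P_j|^2\sigma_j^2 .
\end{equation}
Throughout, $1\le t<k$, $r=k-t$, $0<\epsilon\le1/2$, $0\le\delta\le1$, $1\le c\le2$, and $K$ is given by~(\ref{K-eqn}).

\begin{definition}\label{extension-def}
Let $T=(c_1,\dots,c_r)$ be a tuple of points of $\R^d$, called the \emph{given centers}.
\begin{enumerate}[1.]
\item A partition $\PP$ is \emph{consistent} with $T$ if it is $c$-balanced, $P_1,\dots,P_r$ are its $r$ largest clusters (ties are allowed), and $\|c_j-\mu_j\|\le\delta\sigma_j$ for all $j\le r$. The other $t$ clusters are \emph{missing}.
\item A tuple $(z_{r+1},\dots,z_k)$ is \emph{good} for $\PP$ if, after some reordering of the tuple,
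\[
\sum_{i>r}|P_i|\,\|z_i-\mu_i\|^2\le\epsilon\cdot\cost(\PP).
\]
\item An \emph{extension} is a randomized algorithm that receives $P$, $T$ and the parameters, and outputs a list of $t$-tuples. For every consistent partition, the list must contain a good tuple with probability at least $1/2$.
\item $H(k,t,\epsilon,\delta,c)$ is the least bound on the list size that an extension can meet on all inputs.
\end{enumerate}
\end{definition}

This is the notion of~\cite{FF}, with the balance made explicit and the error of the given centers counted separately. By~(\ref{centroid-eqn}), a good tuple together with $T$ serves $\PP$ at cost at most $(1+\epsilon+\delta^2)\cost(\PP)$. Conversely, if a tuple serves the missing clusters and the total cost is at most $(1+\epsilon)\cost(\PP)$, then the tuple is good. As in~\cite{BJK,DX}, all consistent partitions must be handled, because further constraints may leave any one of them as the only feasible partition.

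\begin{definition}\label{completion-def}
In the \emph{completion problem}, the input consists of $P$, $T$ and the parameters. It is promised that some $c$-balanced partition of minimum cost is consistent with $T$. The task is to output, with probability at least $1/2$, a $c$-balanced partition whose cost is at most $1+\epsilon$ times the minimum. The output need not use $T$.
\end{definition}

In statements about running time the input is rational, and $|I|$ denotes its length.

\section{Overview of Our Method}\label{overview-sect}

A natural plan is to delete the known clusters and to run a $t$-means algorithm on what remains. However, the given centers do not tell us which points to delete. A known cluster can take in one point and give up another, and its centroid hardly moves. Many such exchanges can carry a missing cluster to a different place.

Our algorithm computes one fractional assignment of points to the given centers that has small cost and nearly the right centroids. It may differ from the true assignment. We compare the two by summing a smooth function over $P$ and expanding it around the given centers. The constant terms cancel up to the uncertainty in the sizes, which produces the term $(c-1)k$ in $K$. The linear terms cancel up to the uncertainty in the centroids, which produces $\delta^2k$. It follows that the missing centroids cannot lie deep inside balls that have small mass under a certain computable distribution. By convex duality, they are then close to averages of $O(1/\epsilon)$ suitable samples from this distribution.

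Averaging samples is the method of Inaba, Katoh, and Imai~\cite{IKI}, and part of our distribution is a form of $D^2$-sampling~\cite{AV}. Comparing measures through functions with bounded second derivatives is the idea behind Zolotarev's metric; its relation to transport cost~\cite{Rio,BB} suggested our argument.

The lower bounds use the exchanges directly. In a cluster of $m$ identical points, one exchange moves the centroid by $1/\sqrt{m-1}$ times the resulting standard deviation. It is therefore invisible when $m$ is about $\delta^{-2}$. The missing clusters need $tm$ points, and there are about $k$ known clusters to take them from, which leaves about $\delta^2k/t$ choices for each point. Independent choices give the bound on list size, and choices that encode a formula give the bound on running time. Covering problems are a standard source of hardness for clustering~\cite{CGKLL}, and recovering a cover from a sum of squared loads appears in~\cite{CKSS,KM}.

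\section{Approximation Algorithm for $k$-Means Extension}\label{alg-sect}

\subsection{Setting Parameters}

Let
\begin{equation}\label{param-eqn}
M=\left\lceil\frac{16}\epsilon\right\rceil,\qquad
\zeta=\frac1{288MK^2},\qquad
\eta=\frac{\zeta}{4K}.
\end{equation}
This section uses only $K\ge t+(\delta^2+c-1)k$, so $K$ may be rounded up to an integer.

Give each point of $P$ the weight $k/n$. A \emph{plan} is an array of numbers $\pi_{jx}\ge0$, for $j\le r$ and $x\in P$, such that
\[
\lambda_x:=\frac kn-\sum_{j}\pi_{jx}\ge0,\qquad
\sum_x\lambda_x\le2t,\qquad
w_j(\pi):=\sum_x\pi_{jx}\in[1/c,\,c].
\]
Thus $\pi_{jx}$ is the weight of $x$ sent to $c_j$, and $\lambda_x$ is the weight left over. Define
\[
u_j(\pi)=\sum_x\pi_{jx}(x-c_j),\qquad
V(\pi)=\sum_{j,x}\pi_{jx}\|x-c_j\|^2+\frac kK\sum_j\|u_j(\pi)\|^2 .
\]

\subsection{Algorithm Description}

\noindent{\bf Algorithm} Extend$(P,T)$

\noindent Input: a point set $P$ and given centers $T=(c_1,\dots,c_r)$.

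\noindent Output: a list $U$ of $t$-tuples.

\begin{enumerate}[1.]
\item Compute a plan $\pi$ that minimizes $V$.
\item Form the following four distributions. If a normalizing sum is zero, use $\omega_1$ instead.
\begin{itemize}
\item $\omega_1$ returns $c_j$ for a uniformly random $j\le r$.
\item $\omega_2$ returns $x\in P$ with probability proportional to $\lambda_x$.
\item $\omega_3$ and $\omega_4$ choose $(j,x)$ with probability proportional to $\pi_{jx}\|x-c_j\|^2$. Then $\omega_3$ returns $x$, and $\omega_4$ returns $c_j$.
\end{itemize}
\item Let $\omega=(\omega_1+\omega_2+\omega_3+\omega_4)/4$, and let $U$ be empty.
\item Repeat $\lceil2\eta^{-tM}\rceil$ times: draw $t$ groups of $M$ independent samples from $\omega$, and add the tuple of their $t$ averages to $U$.
\item Output $U$.
\end{enumerate}
\noindent{\bf End of Algorithm}

\medskip
Fix a consistent partition $\PP$. Let $w_j=k|P_j|/n$, which lies in $[1/c,c]\subseteq[1/2,2]$, and let
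\[
\Gamma=\sum_{j=1}^kw_j\sigma_j^2=\frac kn\cost(\PP).
\]
Define $\pi^*_{jx}=k/n$ if $x\in P_j$, and $\pi^*_{jx}=0$ otherwise.

\begin{lemma}\label{plan-lemma}
The array $\pi^*$ is a plan, and $V(\pi)\le V(\pi^*)\le4\Gamma$.
\end{lemma}

\begin{proof}
We have $w_j(\pi^*)=w_j$, and the weight left over is $\sum_{i>r}w_i\le2t$. So $\pi^*$ is a plan. By~(\ref{centroid-eqn}), the first term of $V(\pi^*)$ is at most $(1+\delta^2)\Gamma\le2\Gamma$. Since $u_j(\pi^*)=w_j(\mu_j-c_j)$, the second term is at most $\frac{\delta^2k}K\sum_jw_j^2\sigma_j^2\le2\Gamma$.
\end{proof}

Let $\mathcal D$ be the set of probability distributions $\rho$ with $\rho\le\omega/\eta$ pointwise. It is convex and compact, and it contains $\omega$. Write $\bar\rho$ for the mean of $\rho$. For $z\in\R^d$, define
\begin{equation}\label{Psi-eqn}
\Psi(z)=\min_{\rho\in\mathcal D}\left(M\|\bar\rho-z\|^2+\E_{x\sim\rho}\|x-z\|^2\right).
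\end{equation}
The next lemma shows that a point with a large value of $\Psi$ lies deep inside a ball of small mass.

\begin{lemma}\label{ball-lemma}
For every $z$ there is an open ball $B$, with center $y$ and radius $R\ge0$, such that
\[
\omega(B)\le\eta,\qquad R^2-\|z-y\|^2=\Psi(z),\qquad R^2\le2M\Psi(z).
\]
\end{lemma}

\begin{proof}
Let $\rho$ attain the minimum in~(\ref{Psi-eqn}). Put $v=M(\bar\rho-z)$, $y=z-v$ and $R^2=\|v\|^2+\Psi(z)$. Since $\|v\|^2\le M\Psi(z)$, the last two claims hold.

We have $\|x-y\|^2=\|x-z\|^2+2\ip v{x-z}+\|v\|^2$. Hence, for $\rho'\in\mathcal D$, the derivative of the objective in~(\ref{Psi-eqn}) at $\rho$ in the direction $\rho'-\rho$ equals $\E_{\rho'}\|x-y\|^2-\E_\rho\|x-y\|^2$. This derivative is nonnegative, so
\[
\E_{\rho'}\|x-y\|^2\ge\E_\rho\|x-y\|^2=\E_\rho\|x-z\|^2+2M\|\bar\rho-z\|^2+\|v\|^2\ge R^2 .
\]
If $\omega(B)>\eta$, then $\omega$ conditioned on $B$ belongs to $\mathcal D$ and violates this inequality.
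\end{proof}

We need one function that measures depth in $t$ balls at once. We obtain it by the usual quadratic smoothing of a maximum~\cite{Nesterov}. It is important that the lower bound in statement~3 does not depend on $t$ or $\tau$.

\begin{lemma}\label{test-lemma}
Let $S$ be the union of $t$ open balls with centers $y_i$ and radii $R_i\le R$, and let $\tau>0$. There is a differentiable function $\phi$ on $\R^d$ with the following properties.
\begin{enumerate}[1.]
\item $0\le\phi\le R^2$ and $\|\nabla\phi\|\le2R$. Both $\phi$ and $\nabla\phi$ vanish outside $S$.
\item $\phi(x)\ge R_i^2-\|x-y_i\|^2-\tau$ for all $i$ and $x$.
\item For all $x$ and $y$,
\[
-\|x-y\|^2\le\phi(x)-\phi(y)-\ip{\nabla\phi(y)}{x-y}\le\left(1+\frac{tR^2}\tau\right)\|x-y\|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi_i(x)=R_i^2-\|x-y_i\|^2$ and $Q=\{q\in\R^t:q\ge0,\ \sum_iq_i\le1\}$. Define
\[
\phi(x)=\max_{q\in Q}\Big(\sum_iq_i\phi_i(x)-\tau\|q\|^2\Big).
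\]
The maximizer $q(x)$ is unique, so $\phi$ is differentiable, with $\nabla\phi(x)=-2\sum_iq_i(x)(x-y_i)$. Also $q_i(x)=0$ whenever $\phi_i(x)\le0$. This gives statement~1. Taking $q$ to be a basis vector gives statement~2.

Since $\sum_iq_i\le1$, the function $\phi(x)+\|x\|^2$ is a maximum of convex functions. Its convexity is the lower bound in statement~3.

For the upper bound, note that $q(x)$ is the Euclidean projection onto $Q$ of the vector with coordinates $\max(\phi_i(x),0)/(2\tau)$. Each of these coordinates is $(R/\tau)$-Lipschitz. Hence
\[
\sum_i|q_i(x)-q_i(y)|\le\sqrt t\,\|q(x)-q(y)\|\le\frac{tR}\tau\|x-y\| .
\]
In the formula for $\nabla\phi(x)$, we may replace $x-y_i$ by its projection onto the closed ball of radius $R_i$ around the origin, because $q_i(x)=0$ when the two differ. That projection is $1$-Lipschitz and has norm at most $R$. So $\nabla\phi$ is Lipschitz with constant $2+2tR^2/\tau$, and the upper bound follows.
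\end{proof}

\begin{lemma}\label{key-lemma}
$\sum_{i>r}w_i\Psi(\mu_i)\le8\Gamma$.
\end{lemma}

\begin{proof}
Let $A$ be the left side, and let $p=\max_{i>r}\Psi(\mu_i)$. Then $p\le2A$, and we may assume $p>0$. Apply Lemma~\ref{ball-lemma} to each missing centroid, and let $S$ be the union of the $t$ balls. We have $\omega(S)\le t\eta\le\zeta/4$, so
\begin{equation}\label{small-eqn}
\omega_l(S)\le\zeta\qquad(l=1,2,3,4).
\end{equation}
Take $\phi$ from Lemma~\ref{test-lemma} with $R^2=2Mp$ and $\tau=p/(16t)$. Then $1+tR^2/\tau\le33t^2M$. Statement~2 of that lemma gives
\begin{equation}\label{depth-eqn}
\sum_{i>r}w_i\phi(\mu_i)\ge A-2t\tau=A-p/8 .
\end{equation}

We estimate $\Phi=\frac kn\sum_{x\in P}\phi(x)$ in two ways. First use the lower bound in statement~3, with $y=c_j$ for $x\in P_j$, $j\le r$, and with $y=\mu_i$ for $x\in P_i$, $i>r$. The linear terms of the missing clusters sum to zero, and the quadratic terms sum to at most $(1+\delta^2)\Gamma$. Thus
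\[
\Phi\ge\sum_{i>r}w_i\phi(\mu_i)+\sum_{j\le r}\Big(w_j\phi(c_j)+\ip{\nabla\phi(c_j)}{u_j(\pi^*)}\Big)-2\Gamma .
\]
Next split the weight of each point according to $\pi$, and use the upper bound in statement~3 with $y=c_j$. The remainder of this expansion is zero unless $x\in S$ or $c_j\in S$. By~(\ref{small-eqn}) for $l=3,4$ and Lemma~\ref{plan-lemma}, the sum of $\pi_{jx}\|x-c_j\|^2$ over those pairs is at most $8\zeta\Gamma$. Since $33t^2M\cdot8\zeta\le1$, we get
\[
\Phi\le\sum_x\lambda_x\phi(x)+\sum_{j\le r}\Big(w_j(\pi)\phi(c_j)+\ip{\nabla\phi(c_j)}{u_j(\pi)}\Big)+\Gamma .
\]
The two estimates give
\begin{equation}\label{cancel-eqn}
\begin{split}
\sum_{i>r}w_i\phi(\mu_i)\le3\Gamma&+\sum_x\lambda_x\phi(x)+\sum_{j\le r}\big(w_j(\pi)-w_j\big)\phi(c_j)\\
&+\sum_{j\le r}\ip{\nabla\phi(c_j)}{u_j(\pi)-u_j(\pi^*)} .
\end{split}
\end{equation}

By~(\ref{small-eqn}) for $l=2$, the first sum on the right is at most $2t\zeta R^2$. By~(\ref{small-eqn}) for $l=1$, at most $\zeta k$ indices $j$ have $c_j\in S$. Since $w_j(\pi)-w_j\le c-1/c\le2(c-1)$, the second sum is at most $2(c-1)k\zeta R^2$. Together these two sums are at most $2\zeta KR^2$.

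By Lemma~\ref{plan-lemma}, both $\sum_j\|u_j(\pi)\|^2$ and $\sum_j\|u_j(\pi^*)\|^2$ are at most $4\Gamma K/k$. By the Cauchy--Schwarz inequality, the third sum is at most
\[
2R\sqrt{\zeta k}\cdot4\sqrt{\Gamma K/k}=8R\sqrt{\zeta K\Gamma}\le\Gamma+16\zeta KR^2 .
\]
Finally, $18\zeta KR^2=36\zeta KMp\le p/8$. So~(\ref{depth-eqn}) and~(\ref{cancel-eqn}) give $A\le4\Gamma+p/4\le4\Gamma+A/2$.
\end{proof}

\begin{theorem}\label{upper-thm}
For $0\le\delta\le1$ and $1\le c\le2$, Algorithm Extend is an extension with list size $(K/\epsilon)^{O(t/\epsilon)}$ and running time $(K/\epsilon)^{O(t/\epsilon)}\poly(|I|)$.
\end{theorem}

\begin{proof}
For $i>r$, let $\rho_i$ attain $\Psi(\mu_i)$. Suppose first that $z_i$ is the average of $M$ independent samples from $\rho_i$. Then
\[
\E\|z_i-\mu_i\|^2\le\|\bar\rho_i-\mu_i\|^2+\frac1M\E_{\rho_i}\|x-\mu_i\|^2=\frac{\Psi(\mu_i)}M .
\]
By Lemma~\ref{key-lemma}, $\E\sum_{i>r}w_i\|z_i-\mu_i\|^2\le\epsilon\Gamma/2$. By Markov's inequality, the tuple is good with probability at least $1/2$.

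Since $\omega\ge\eta\rho_i$, every sequence of $tM$ samples is at least $\eta^{tM}$ times as likely under $\omega$ as in this experiment. So each repetition in line~4 succeeds with probability at least $\eta^{tM}/2$, and all of them fail with probability at most $1/e$.

The list size follows from~(\ref{param-eqn}). Line~1 minimizes a convex quadratic function over a rational polytope, which can be done exactly in polynomial time~\cite{KTK}.
\end{proof}

\begin{corollary}\label{time-cor}
If $\delta^2\le\epsilon/2$, the completion problem can be solved in time $(K/\epsilon)^{O(t/\epsilon)}\poly(|I|)$. For $c=1$ and $\delta=k^{-a}$ with fixed $a>0$, there is a function $f$ such that it can be solved in time
\[
f(t,\epsilon)\,\poly(|I|)\ \text{ if }a\ge\tfrac12,
\qquad
f(t,\epsilon)\,k^{O((1-2a)t/\epsilon)}\poly(|I|)\ \text{ if }a<\tfrac12 .
\]
\end{corollary}

\begin{proof}
Run Extend with $\epsilon/2$. For each tuple, find the cheapest $c$-balanced assignment of $P$ to the tuple and $T$. To do so, try every integer $q\in[1,n]$ and solve a minimum-cost flow problem with cluster sizes in $[q,cq]$. The best partition found has ratio at most $1+\epsilon/2+\delta^2$.

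For the second claim, $K=t+k^{1-2a}$. If $k^{-2a}>\epsilon/2$, then $k$ is bounded in terms of $\epsilon$, and we use the list of~\cite{BJK} instead.
\end{proof}

\section{Lower Bounds for the Number of Candidates}\label{lower-sect}

In this section $\epsilon\le\epsilon_0$ for a sufficiently small absolute constant $\epsilon_0$. We write $H=H(k,t,\epsilon,\delta,c)$ and
\[
s=\lfloor1/(1024\epsilon)\rfloor .
\]
Each proof fixes $P$ and $T$, and draws a consistent partition at random. If every fixed tuple is good with probability at most $p$, then $H\ge1/(2p)$, because the list is independent of the partition. If an instance with missing clusters of size $m$ has fewer than $k$ clusters, we \emph{pad} it with clusters of $m$ copies of the origin, each with the origin as its given center.

\subsection{Hiding the Missing Clusters}

The following construction is used again in Section~\ref{hard-sect}, with another value of $s$.

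\begin{definition}\label{gadget-def}
Let $m=sg\ge2$ for positive integers $s$ and $g$. Let $X$ be a set of $tm$ elements, and let $\F$ be a family of $g$-element subsets of $X$. Repeated subsets count as different members. The point set $P(\F)$ consists of
\begin{itemize}
\item one point $4\e_x$, the \emph{root} of $x$, for each $x\in X$, and
\item a \emph{pile} of $m$ copies of $2\e_x+\e_v$, for each $v\in\F$ and each $x\in v$.
\end{itemize}
The given centers are the locations of the $g|\F|$ piles.

Suppose that $ts$ members of $\F$ partition $X$. Divide them into $t$ groups of $s$ members. For each $x\in X$, let $v$ be the chosen member that contains $x$, and let the root of $x$ replace one point of the pile of $(x,v)$. The points displaced in each group form a missing cluster. The piles and the missing clusters form a \emph{cover partition}.
\end{definition}

\begin{lemma}\label{cover-lemma}
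All clusters of a cover partition have size $m$, and its cost is $C_0=t(10m-9-g)$. Every given center satisfies $\|c_j-\mu_j\|\le\sigma_j/\sqrt{m-1}$.
\end{lemma}

\begin{proof}
An unchanged pile has $c_j=\mu_j$ and cost zero. A root is at squared distance $5$ from the pile that it joins. So each of the $tm$ changed piles has $\|c_j-\mu_j\|^2=5/m^2$ and $\sigma_j^2=5(m-1)/m^2$. A missing cluster has $m$ points of squared norm $5$, and its centroid has squared norm $4/m+1/s$. Its cost is thus $5m-4-g$. The total is $5t(m-1)+t(5m-4-g)=C_0$.
\end{proof}

\begin{lemma}\label{pile-lemma}
If $K\ge\epsilon^{-2}$ and $t\le K^{1/4}$, then $H\ge\frac12K^{ts/8}$.
\end{lemma}

\begin{proof}
Let $\theta=\max(\delta^2,c-1)\le1$. Since $K\le t+2\theta k$, we have $\theta r\ge(K-t)/2-t\ge K/4$. Let $m=sg$ be the least multiple of $s$ that is at least $1+1/\theta$. Then $m\le3s/\theta$. Using $s\le\sqrt K/1024$, we get
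\[
Y:=\left\lfloor\frac r{tm}\right\rfloor\ge\left\lfloor\frac K{12ts}\right\rfloor\ge8K^{1/4}.
\]
Split $X$ into $ts$ blocks of size $g$, and let $\F$ contain $Y$ copies of each block. There are $tmY\le r$ piles, and we pad the instance. Choose one copy of each block uniformly and independently, call the set of chosen copies $\mathcal C$, and take the cover partition for a fixed grouping of the blocks.

If $\theta=\delta^2$, this partition is consistent by Lemma~\ref{cover-lemma}. If $\theta=c-1$, we change the instance by deleting the roots and giving each pile $m+1$ points. The missing clusters stay the same. The other clusters now have size $m$ or $m+1$, cost zero, and exact given centers. Since $1+1/m\le c$, this partition is consistent too. In both cases the cost is at most $10tm$, so a good tuple satisfies $\sum_{i>r}\|z_i-\mu_i\|^2\le10t\epsilon$ after reordering.

Fix a tuple, and let $W$ be the set of $v\in\F$ such that $\ip{z_i}{\e_v}\ge1/(2s)$ for some $i$. If $v\in\mathcal C$, then one missing centroid has $\e_v$-coordinate $1/s$. If $v\notin\mathcal C$, then all of them have $\e_v$-coordinate $0$. So each member of the symmetric difference $W\triangle\mathcal C$ contributes at least $1/(4s^2)$ to the squared error, in any ordering. If the tuple is good, then
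\[
|W\triangle\mathcal C|\le40\epsilon ts^2\le ts/2 .
\]
This requires $|W|\le3ts/2$ and $|W\cap\mathcal C|\ge ts/2$. A fixed subset of $W$ with at least $ts/2$ members lies in $\mathcal C$ with probability at most $Y^{-ts/2}$. Hence the tuple is good with probability at most $2^{3ts/2}Y^{-ts/2}=(8/Y)^{ts/2}\le K^{-ts/8}$.
\end{proof}

When $t$ is large, the missing clusters alone give the bound. The instance below is the one of~\cite{BJK}, with a different cluster size.

\begin{lemma}\label{simplex-lemma}
If $t\ge\epsilon^{-1/10}$, then $H\ge\frac12t^{ts/8}$.
\end{lemma}

\begin{proof}
Partition $\e_1,\dots,\e_{ts}$ uniformly at random into $t$ labeled missing clusters of size $s$, and pad. The cost is $t(s-1)$, so a good tuple has $\sum_i\|z_i-\mu_i\|^2\le t\epsilon$ in one of at most $t^t$ orderings.

Fix a tuple and an ordering. Predict that $\e_v$ lies in a cluster $i$ that maximizes $\ip{z_i}{\e_v}$. A wrong prediction contributes at least $1/(2s^2)$ to the squared error in coordinate $v$. So at most $2\epsilon ts^2\le ts/2$ predictions can be wrong, which allows at most $2^{ts}t^{ts/2}$ partitions. The number of all partitions is $(ts)!/(s!)^t\ge(t/e)^{ts}$. Thus the tuple is good with probability at most $t^t(2e/\sqrt t)^{ts}$. This is at most $t^{-ts/8}$ once $s\ge4$ and $t\ge(2e)^8$, and both hold when $\epsilon_0$ is small.
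\end{proof}

\subsection{The Factor $1/\epsilon$ in the Base}

It remains to treat small $K$. We show that the bound $(1/\epsilon)^{O(t/\epsilon)}$ cannot be lowered to $2^{O(t/\epsilon)}$, even at the accuracy $\delta=k^{-1/2}$. Here each exchange is between two nearby vertices of a cube, and the many short moves add up.

\begin{lemma}\label{shift-lemma}
There is a number $\beta\ge1/(8\sqrt s)$ with the following property. For every $y\in\{\pm1\}^s$ there is a map $F_y:\{\pm1\}^s\to\{\pm1\}^s$ that is at most two-to-one, changes at most $2\sqrt s$ coordinates of each point, and has $\E F_y(x)=\beta y$ for uniform $x$.
\end{lemma}

\begin{proof}
Call $\ip xy$ the level of $x$. For each level $h$ with $0<h\le2\sqrt s$, join a point of level $-h$ to a point of level $h$ if they differ in exactly $h$ coordinates. This bipartite graph is regular of degree $\binom{(s+h)/2}h$, so it has a perfect matching. Let $F_y$ send level $-h$ to level $h$ by this matching, and fix all other points.

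The image $F_y(x)$ is uniform within each level, so its mean is $\beta y$ for some $\beta$. With $L=\ip xy$, we have $\beta s=\E\big[|L|\,;\,|L|\le2\sqrt s\big]$, which does not depend on $y$. Since $\E L^2=s$ and $\E L^4\le3s^2$,
\[
\beta s\ge\frac{\E\big[L^2\,;\,|L|\le2\sqrt s\big]}{2\sqrt s}\ge\frac{s-3s^2/(4s)}{2\sqrt s}=\frac{\sqrt s}8 .\qedhere
\]
\end{proof}

\begin{lemma}\label{cube-lemma}
If $t\le\epsilon^{-1/10}$, $\delta\ge k^{-1/2}$ and $k\ge(1/\epsilon)^{1/\epsilon}$, then $H\ge(1/\epsilon)^{\Omega(t/\epsilon)}$.
\end{lemma}

\begin{proof}
Let $\ell=\lfloor\frac1{10}\log_2(1/\epsilon)\rfloor$, $D=s\ell$ and $Q=\{\pm1/\sqrt D\}^D$. For $y\in\{\pm1\}^D$, apply Lemma~\ref{shift-lemma} in each of $\ell$ blocks of $s$ coordinates. This gives a map $F_y:Q\to Q$ that is at most $2^\ell$-to-one, moves each point by a squared distance of at most $8/\sqrt s\le1$, and has mean $\beta y/\sqrt D$.

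Let $\nu=\lfloor r/(t2^D)\rfloor$ and $m=\nu2^D$. The assumptions give $k\ge4t2^D$, and hence $m\ge k/(4t)$. The instance has $t\nu$ identical layers. At each $x\in Q$, a layer has one spare point $x$ and one pile. The pile consists of $m-2$ copies of $x$ and the two points $x\pm\e_0$, where $\e_0$ is a new direction. Its given center is $x$. There are $tm\le r$ piles, and we pad the instance.

Give each missing cluster $i$ its own $\nu$ layers, and draw $y_i\in\{\pm1\}^D$ uniformly and independently. In each of these layers, the spare point $x$ replaces a copy of $F_{y_i}(x)$ in the pile at $F_{y_i}(x)$. This is possible because $m-2\ge2^\ell$. The $m$ displaced points form cluster $i$, so $\mu_i=\beta y_i/\sqrt D$.

All clusters have size $m$. A pile keeps its two outer points, so it has $\sigma_j^2\ge2/m$. It receives at most $2^\ell$ spare points, so $\|c_j-\mu_j\|^2\le8\cdot4^\ell/(m^2\sqrt s)$. Therefore
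\[
\frac{\|c_j-\mu_j\|^2}{\sigma_j^2}\le\frac{4\cdot4^\ell}{m\sqrt s}\le\frac{16\,t\,4^\ell}{k\sqrt s}\le\frac{16\,\epsilon^{-3/10}}{k\sqrt s}\le\frac1k\le\delta^2 ,
\]
and the partition is consistent. Serving the piles from their given centers costs at most $3tm$, and serving the missing clusters from the origin costs $tm$. So a good tuple has $\sum_i\|z_i-\mu_i\|^2\le4t\epsilon$ in some ordering.

Fix a tuple and an ordering, and predict each of the $tD$ signs in the vectors $y_i$ by the sign of the same coordinate of $z_i$. A wrong prediction contributes at least $\beta^2/D\ge1/(64sD)$ to the squared error. So at most $256\epsilon s\cdot tD\le tD/4$ predictions can be wrong. By Hoeffding's inequality, this has probability at most $e^{-tD/8}$. There are $t!\le e^{tD/16}$ orderings, so $H\ge\frac12e^{tD/16}$.
\end{proof}

\begin{theorem}\label{lower-thm}
There is a constant $\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$, $1\le t<k$, $0\le\delta\le1$ and $1\le c\le2$. If $K\ge\epsilon^{-2}$, or if $\delta\ge k^{-1/2}$ and $k\ge(1/\epsilon)^{1/\epsilon}$, then
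\[
H(k,t,\epsilon,\delta,c)=\left(\frac{t+(\delta^2+c-1)k}\epsilon\right)^{\Theta(t/\epsilon)} .
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{upper-thm}. For the lower bound there are two cases.

{\bf Case 1:} $K\ge\epsilon^{-2}$. Use Lemma~\ref{pile-lemma} if $t\le K^{1/4}$, and Lemma~\ref{simplex-lemma} otherwise. Both give $H\ge K^{\Omega(t/\epsilon)}$, and $K\ge(K/\epsilon)^{2/3}$.

{\bf Case 2:} $K<\epsilon^{-2}$, so the second hypothesis holds. Use Lemma~\ref{cube-lemma} if $t\le\epsilon^{-1/10}$, and Lemma~\ref{simplex-lemma} otherwise. Both give $H\ge(1/\epsilon)^{\Omega(t/\epsilon)}$, and $1/\epsilon\ge(K/\epsilon)^{1/3}$.
\end{proof}

\section{Hardness for Balanced $k$-Means with Given Centers}\label{hard-sect}

An algorithm for the $1$-balanced problem knows the constraint and need not use a list. In this section we show that its running time has the same threshold. We assume the Gap Exponential Time Hypothesis~\cite{Dinur,MR} in the following form. The bound on occurrences loses no generality, by the linear-size reduction of~\cite{PY}.

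\begin{definition}[Randomized Gap-ETH]
The hypothesis states that there are constants $B,\xi,\kappa>0$ for which no bounded-error randomized algorithm solves the following problem in time $O(2^{\kappa N})$. Given a $3$-CNF formula with $N$ clauses in which each variable occurs in at most $B$ clauses, distinguish the case that it is satisfiable from the case that every assignment violates at least $\xi N$ clauses.
\end{definition}

\subsection{From Partitions to Covers}

Consider the instance $P(\F)$ of Definition~\ref{gadget-def}, with $k=g|\F|+t$. A \emph{partial cover} assigns each of some elements $x\in X$ to a member of $\F$ that contains $x$. Let $n_v\le g$ be the number of elements assigned to $v$, and let $u$ be the number of unassigned elements. The \emph{defect} of the partial cover is
\begin{equation}\label{defect-eqn}
Z=(g-1)u+\sum_vn_v(g-n_v)=(g-1)tm-\sum_vn_v(n_v-1).
\end{equation}
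The first expression shows that $Z\ge0$.

\begin{lemma}\label{sound-lemma}
For every $1$-balanced partition $\PP$ of $P(\F)$ there is a partial cover whose defect satisfies $\cost(\PP)\ge C_0+Z/m$. In particular, every cover partition has minimum cost.
\end{lemma}

\begin{proof}
All clusters have size $m$. By~(\ref{centroid-eqn}), $m\cdot\cost(\PP)$ is the sum of the squared distances over unordered pairs of points in a common cluster. Give the color $x$ to the root of $x$ and to all points in the piles of $(x,v)$, for every $v$. Define the following numbers.
\begin{itemize}
\item $q_x$ is the number of points of other colors in the cluster of the root of $x$.
\item $b_x$ is the number of pairs in a common cluster that consist of a pile point of color $x$ and a point of another color.
\item $G$ is the number of ordered pairs of pile points in a common cluster that have different colors and the same $v$.
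\end{itemize}
Roots have squared norm $16$, and pile points have squared norm $5$. Two points of different colors have inner product $1$ if they are pile points with the same $v$, and $0$ otherwise. A root is at squared distance $5$ from every other point of its color. Dropping the pairs of pile points of equal color, we get
\begin{equation}\label{pairs-eqn}
m\cdot\cost(\PP)\ge\sum_{x\in X}\big(5(m-1)+11q_x+5b_x\big)-G .
\end{equation}

If cluster $j$ has $n_{xj}$ points of color $x$, then $q_x+b_x=\sum_jn_{xj}(m-n_{xj})$. The number of points of color $x$ is $1$ modulo $m$. So some cluster has $0<n_{xj}<m$, and if only one does, then it has $n_{xj}=1$. There are three cases.
\begin{enumerate}[1.]
\item There is one such cluster, and its point of color $x$ is a pile point $2\e_x+\e_v$. Then $q_x=0$ and $b_x=m-1$. We assign $x$ to $v$.
\item There is one such cluster, and its point of color $x$ is the root. Then $q_x=m-1$.
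\item There are at least two such clusters. Then $q_x+b_x\ge2(m-1)$.
\end{enumerate}
In cases 2 and 3 we leave $x$ unassigned. At most $2b_x$ of the pairs counted by $G$ involve such a color, and $11q_x+5b_x-2b_x\ge5(m-1)$. Every other pair counted by $G$ consists of the special points of two colors in case~1 that are assigned to the same $v$. Hence~(\ref{pairs-eqn}) gives
\[
m\cdot\cost(\PP)\ge10(m-1)tm-\sum_vn_v(n_v-1)=mC_0+Z .\qedhere
\]
\end{proof}

\subsection{From Covers to Truth Assignments}

Take a formula with $N=tsb$ clauses, each with exactly three occurrences of variables. Split the clauses into $ts$ blocks of size $b$. Order the occurrences of each variable cyclically, and write $o^+$ for the successor of an occurrence $o$.

There are $7N$ \emph{base elements}: one for each clause, and two elements $(o,0)$ and $(o,1)$ for each occurrence $o$. A \emph{label} is a block together with an assignment to its variables that satisfies all its clauses. Under a label, each clause of the block \emph{claims} seven base elements. These are its own element and, for each of its occurrences $o$, the elements $(o,z)$ and $(o^+,1-z)$, where $z$ is the value of the variable. The $7b$ elements claimed under one label are distinct, because the label gives the same value to all occurrences of a variable.

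Let $\nu$ be a positive integer, and let $X$ consist of $\nu$ copies of the set of base elements. For each label, $\F$ has one member, which consists of all copies of the elements claimed under it. We identify the member with the label. Then
\[
g=7b\nu,\qquad m=sg,\qquad |X|=tm=7N\nu,\qquad |\F|\le ts\,8^b .
\]

\begin{lemma}\label{formula-lemma}
The family $\F$ has the following properties.
\begin{enumerate}[1.]
\item If the formula is satisfiable, then $ts$ members of $\F$ partition $X$.
\item If there is a partial cover of defect $Z$, then some assignment violates at most $3BZ/(g\nu)$ clauses.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement 1: Restrict a satisfying assignment to each block. If the variable of $o$ has value $z$, then $(o,z)$ is claimed only through $o$, and $(o,1-z)$ only through the predecessor of $o$. Each clause element is also claimed once.

Statement 2: Restrict the partial cover to a uniformly random one of the $\nu$ copies. Call a clause \emph{intact under $v$} if $v$ is a label of its block and all seven elements that the clause claims under $v$ are assigned to $v$. Because of its own element, a clause is intact under at most one label.

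Let $J_v$ be the expected number of clauses that are intact under $v$. Each base element of $v$ that is not assigned to $v$ spoils only one clause, so $J_v\ge b-(g-n_v)/\nu$. Since $J_v\ge0$ and $n_v\le g$,
\[
\sum_vJ_v\ge\sum_v\frac{n_v}g\left(b-\frac{g-n_v}\nu\right)
=N-\frac u{7\nu}-\frac1{g\nu}\sum_vn_v(g-n_v)\ge N-\frac Z{g\nu}.
\]
Fix a copy in which at most $Z/(g\nu)$ clauses are not intact.

Call a variable \emph{clean} if all its clauses are intact. Each occurrence $o$ of a clean variable receives a value $z(o)$ from the label under which its clause is intact. Suppose that $z(o^+)\ne z(o)$. Then the element $(o^+,z(o^+))$ is claimed through both $o$ and $o^+$. It is assigned to only one label, so the two labels coincide and give the same value, a contradiction. Thus each clean variable has a single value. These values satisfy every clause whose variables are all clean. There are at most $3Z/(g\nu)$ other variables, and each occurs in at most $B$ clauses.
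\end{proof}

\begin{theorem}\label{hard-thm}
Assume the randomized Gap-ETH. There is a constant $\alpha>0$ such that, for all fixed $a\in(0,1/2)$, $t\ge1$ and $0<\epsilon\le\alpha(1-2a)$, no randomized algorithm solves the completion problem with $c=1$ and $\delta=k^{-a}$ in time
\[
O\!\left((nd)^{\alpha(1-2a)t/\epsilon}\right).
\]
\end{theorem}

\begin{proof}
Let $s=\lfloor\xi/(500B\epsilon)\rfloor$, which is positive when $\alpha$ is small. Take a large instance of the problem in the hypothesis. Repeat literals in short clauses, and add fewer than $ts$ clauses on fresh variables so that the number $N$ of clauses is divisible by $ts$. The formula is now either satisfiable, or every assignment violates at least $\xi N/2$ clauses. Build $\F$ and $P(\F)$ with
\[
b=\frac N{ts},\qquad \nu=(4t\,8^b)^{\lceil1/(1-2a)\rceil}.
\]

Suppose that the formula is satisfiable. By Lemmas~\ref{formula-lemma} and~\ref{sound-lemma}, a cover partition exists and has the minimum cost $C_0$. We have $k\le t+tm\,8^b\le2tm\,8^b$ and $m\ge\nu$. Hence
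\[
k^{2a}\le2t\,8^b\,m^{2a}\le m/2\le m-1 .
\]
By Lemma~\ref{cover-lemma}, the cover partition is consistent for $\delta=k^{-a}$. So the promise of Definition~\ref{completion-def} holds.

Suppose instead that every assignment violates at least $\xi N/2$ clauses. By Lemma~\ref{formula-lemma}, every partial cover has $Z\ge\xi Ng\nu/(6B)$. Since $C_0\le10tm=70N\nu$, Lemma~\ref{sound-lemma} shows that every $1$-balanced partition has cost at least
\[
C_0+\frac{\xi N\nu}{6Bs}\ge\left(1+\frac\xi{420Bs}\right)C_0>(1+\epsilon)C_0 .
\]

Given an algorithm with the stated running time, run it twice, stopping it at its time bound. Accept if some run returns a $1$-balanced partition of cost at most $(1+\epsilon)C_0$. In the first case we accept with probability at least $3/4$. In the second case we never accept, whether or not the promise holds.

It remains to bound the time. We have $n=km$ and $d=|X|+|\F|$, so $\log_2(nd)=O(b/(1-2a))+O(\log N)$. Therefore there is a constant $A$, depending only on $B$ and $\xi$, such that
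\[
\log_2(nd)\le\frac{A\epsilon N}{(1-2a)t}\le A\alpha N
\]
for all large $N$. By the first inequality, the algorithm runs in time $O(2^{A\alpha N})$. By the second, building the instance and checking the answer take time $2^{O(A\alpha N)}$. For small $\alpha$, this contradicts the hypothesis.
\end{proof}

\begin{corollary}
Assume the randomized Gap-ETH, and let $\delta=\delta(\epsilon)\in(0,1]$ depend only on $\epsilon$, as in~\cite{FF}. Then the completion problem with $c=1$ and $t=1$ cannot be solved in time $f(\epsilon)(nd)^{o(1/\epsilon)}$ for any function $f$.
\end{corollary}

\begin{proof}
Use the reduction in the proof of Theorem~\ref{hard-thm} with $a=1/4$ and a small fixed $\epsilon$. For large $N$ we have $1/\sqrt{m-1}\le\delta(\epsilon)$, so satisfiable formulas still give instances that meet the promise.
\end{proof}

\end{document}
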